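# Projecting the Estimating Function in Mendelian Randomization: A Short Proof of Asymptotic Normality for the RIVW Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

The rerandomized inverse variance weighted (RIVW) estimator of Ma, Wang and Wu uses one exposure sample both to choose genetic instruments and to estimate their effects. Their main theorem states that it is asymptotically normal given the chosen set. We give a short, self-contained proof. Each summand of the estimating function is the conditional expectation of a quadratic polynomial in two normal variables that selection does not affect. Jensen's inequality bounds its fourth moment, one covariance bounds its variance from below, and Lyapunov's theorem completes the argument. The proof estimates no normal tail probability and needs no separate analysis of the variance of the corrected instrument effects. It also covers the weaker conditions recently obtained by Liu et al. A variant that uses no central limit theorem shows that the original theorem remains true when a single instrument dominates.

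## 1 Introduction

### 1.1 Motivation

Two-sample Mendelian randomization (MR) estimates a causal effect from the associations of genetic variants (SNPs) with an exposure and an outcome. Choosing SNPs by their estimated exposure associations distorts those estimates, which is known as the winner's curse. Ma, Wang and Wu [5] remove the distortion by randomizing the selection and applying Rao–Blackwellization. They then correct for measurement error, and prove that the resulting RIVW estimator is asymptotically normal.

Both corrections are ratios involving normal tail probabilities, and the selection cutoff may diverge. Analyzing these ratios takes work. We show that this work can be avoided by treating the two corrections together.

### 1.2 Our contributions

Our main contribution is a proof of Theorem 1 of [5] at full strength. It consists of Sections S.1–S.3 and uses no result from the MR literature. Two observations make it short.

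First, we write each entire summand of the estimating function as one conditional expectation (Lemma 1). The measurement error correction is absorbed into this identity, so its bias, moments and aggregate error never need to be studied.

Second, we need no lower bound on the post-selection variance of a corrected instrument effect. The covariance between a summand and the outcome noise supplies a crude variance bound in one line (Lemma 2). With fourth moments in Lyapunov's condition, this bound suffices even when the average instrument strength tends to zero. A single ratio then controls the numerator, the denominator and the standard error (Theorems 1 and 2).

The same argument handles sample overlap (Section 4.1). We also prove a result that appears to be new: the assumptions of no dominant instrument and of a diverging number of instruments can both be deleted from the original theorem (Section 4.2).

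### 1.3 Existing literature

The proof in [5] relies on moment bounds for truncated normal laws with a diverging threshold. It controls the aggregate error of the variance correction at a rate depending on the cutoff, and it isolates a leading linear term. We borrow from [5] the "initial estimator" and the interpretation of the two corrections through its conditional mean and variance.

The closest work is Liu et al. [4], who allow correlated samples and a fixed cutoff, and who weaken the strength condition to the one in our Theorem 1; see also [6]. Their argument has three parts:

1. uniform upper and lower bounds for the Rao–Blackwellized variances;
2. an orthogonal Gaussian representation, giving cutoff-free moment bounds and rates for the aggregate errors of the corrections;
3. the limit theorem itself.

The weaker conditions and the cutoff-free moment bounds are theirs, and our use of Jensen's inequality may coincide with theirs. Our proof eliminates the first part and the aggregate error analysis in the second, and reduces the third to two displayed inequalities. These comparisons rest on the accounts in the main texts of [4] and [5]; we have not consulted their supplements.

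Several ingredients are older. Gaussian randomization for selective inference is developed in [7, 8], and Rao–Blackwellization after genetic screening appears in [3]. The polynomial that we project is the estimating function of the debiased IVW estimator of Ye, Shao and Kang [9]. Bounding a score by writing it as a conditional expectation is a classical device in information theory [2].

### 1.4 Two-sample MR with summary data framework

For SNPs $j=1,\dots,p$ we observe estimates $\hat\gamma_j$ and $\hat\Gamma_j$ of the exposure and outcome associations, with known standard errors. The true associations $\gamma_j$ and $\Gamma_j=\beta\gamma_j$ are nonrandom, and the causal effect $\beta$ is fixed. Assumptions are numbered as in [5].

**Assumption 1 (Measurement error model).** The $2p$ variables $\hat\gamma_j\sim\mathcal N(\gamma_j,\sigma_{X_j}^2)$ and $\hat\Gamma_j\sim\mathcal N(\beta\gamma_j,\sigma_{Y_j}^2)$ are independent. For some $\nu\to0$, all ratios $\sigma_{X_j}/\nu$ and $\sigma_{Y_j}/\nu$ lie in a fixed compact subset of $(0,\infty)$.

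## 2 Rerandomized IVW estimator

We recall the construction of [5]. It uses a cutoff $\lambda>0$ and a noise level $\eta$ bounded away from zero and infinity. Write $\phi$ and $\Phi$ for the standard normal density and distribution function.

**Step 1 (Selection).** Draw $Z_j\sim\mathcal N(0,\eta^2)$, independently of each other and of the data. Set
$$\mathcal S_\lambda=\{j:\ |\hat\gamma_j/\sigma_{X_j}+Z_j|>\lambda\}.$$

**Step 2 (Corrections).** Let $A_{j,\pm}=(-\hat\gamma_j/\sigma_{X_j}\pm\lambda)/\eta$ and $\omega_j=1-\Phi(A_{j,+})+\Phi(A_{j,-})$. Put
$$a_j=\frac{\phi(A_{j,+})-\phi(A_{j,-})}{\omega_j},\qquad b_j=\frac{A_{j,+}\phi(A_{j,+})-A_{j,-}\phi(A_{j,-})}{\omega_j},$$
$$\hat\gamma_{j,\mathtt{RB}}=\hat\gamma_j-\frac{\sigma_{X_j}}{\eta}a_j,\qquad \hat\sigma^2_{X_j,\mathtt{RB}}=\sigma_{X_j}^2\Big(1-\frac{b_j-a_j^2}{\eta^2}\Big).$$

**Step 3 (Estimation).** With sums over $j\in\mathcal S_\lambda$, define
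$$N_j=\frac{\hat\Gamma_j\hat\gamma_{j,\mathtt{RB}}}{\sigma_{Y_j}^2},\qquad D_j=\frac{\hat\gamma_{j,\mathtt{RB}}^2-\hat\sigma^2_{X_j,\mathtt{RB}}}{\sigma_{Y_j}^2},$$
$$\hat\beta_{\mathtt{RIVW}}=\frac{\sum N_j}{\sum D_j},\qquad \hat{\mathsf V}_{\mathtt{RIVW}}=\frac{\sum(N_j-\hat\beta_{\mathtt{RIVW}}D_j)^2}{(\sum D_j)^2}.$$

## 3 Theoretical investigations

We first describe a single summand of the estimating function, and then state the limit theorems. Proofs are in the Supplementary Material below.

### 3.1 Notation and assumptions

The number of selected instruments and their average strength are
$$p_\lambda=|\mathcal S_\lambda|,\qquad \kappa_\lambda=\frac1{p_\lambda}\sum_{j\in\mathcal S_\lambda}\frac{\gamma_j^2}{\sigma_{X_j}^2},$$
with $\kappa_\lambda=0$ if nothing is selected.

**Assumption 2 (Instrument selection).** $\lambda\to\infty$.

**Assumption 3 (No dominant instrument).** $\max_{j\in\mathcal S_\lambda}\gamma_j^2\big/\sum_{j\in\mathcal S_\lambda}\gamma_j^2\overset{\mathrm p}{\to}0$.

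For a fixed set $S$, let $\mathbb P_S$, $\mathbb E_S$ and $\|\cdot\|_q$ denote probability, expectation and the $L^q$ norm given $\mathcal S_\lambda=S$. Sums then run over $j\in S$. Let $\mathcal F$ be the $\sigma$-field generated by all the $\hat\gamma_j$ and $\hat\Gamma_j$. Positive constants $c,C$ depend only on $\beta$ and on the bounds for $\eta$ and in Assumption 1. In particular, they do not depend on $\lambda$, $S$ or the $\gamma_j$.

Define
$$m_j=\frac{\gamma_j}{\sigma_{Y_j}},\qquad U_j=N_j-\beta D_j,\qquad M=\sum m_j^2,\qquad B^2=\mathbb V_S\Big[\sum U_j\Big].$$
Assumption 1 gives $c\,p_\lambda\kappa_\lambda\le M\le C\,p_\lambda\kappa_\lambda$. Expanding $U_j$ shows that it is the quantity $u_{j,\mathtt{RIVW}}/\sigma_{Y_j}^2$ of [5]. The asymptotic variance in [5] is therefore $\mathsf V_{\mathtt{RIVW}}=B^2/M^2$, and
$$\mathsf V_{\mathtt{RIVW}}^{-1/2}\big(\hat\beta_{\mathtt{RIVW}}-\beta\big)=\frac{\sum U_j/B}{\sum D_j/M}.\tag{1}$$

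Let $d(S)$ be the Kolmogorov distance between $\mathcal N(0,1)$ and the $\mathbb P_S$-law of (1), with $d(S)=1$ if $M=0$. Asymptotic normality *conditional on $\mathcal S_\lambda$* means $d(\mathcal S_\lambda)\overset{\mathrm p}{\to}0$.

It suffices to argue with nonrandom sets. Suppose that $\Delta(\mathcal S_\lambda)\overset{\mathrm p}{\to}0$ for some nonnegative function $\Delta$, and that $d(S)\to0$ along every subsequence of sets with $\Delta(S)\to0$. For each $\epsilon>0$ there is then a $\delta>0$ such that, eventually, $\Delta(S)\le\delta$ implies $d(S)\le\epsilon$. Otherwise we could extract a violating subsequence. Hence $d(\mathcal S_\lambda)\overset{\mathrm p}{\to}0$. The same reduction applies to convergence in probability.

### 3.2 Properties of the estimating function

Using the initial estimator $\hat\gamma_{j,\mathtt{ini}}=\hat\gamma_j-\sigma_{X_j}Z_j/\eta^2$ of [5], set
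$$e_j=\frac{\hat\Gamma_j-\beta\gamma_j}{\sigma_{Y_j}},\qquad \xi_j=\frac{\hat\gamma_{j,\mathtt{ini}}-\gamma_j}{\sigma_{Y_j}},\qquad v_j=\frac{\sigma_{X_j}^2}{\sigma_{Y_j}^2}(1+\eta^{-2})\le C.$$

**Lemma 1 (Projection).** *Let Assumption 1 hold. Under $\mathbb P_S$ the pairs $(U_j,D_j)$, $j\in S$, are independent. For each $j\in S$, the variables $e_j\sim\mathcal N(0,1)$ and $\xi_j\sim\mathcal N(0,v_j)$ are independent, and*
$$\begin{aligned}U_j&=\mathbb E_S\big[\,m_j(e_j-\beta\xi_j)+e_j\xi_j-\beta(\xi_j^2-v_j)\,\big|\,\mathcal F\big],\\ D_j-m_j^2&=\mathbb E_S\big[\,2m_j\xi_j+\xi_j^2-v_j\,\big|\,\mathcal F\big].\end{aligned}\tag{2}$$

The laws of the two polynomials involve neither the cutoff nor the selection probability. The next lemma reads off everything we need from them.

**Lemma 2 (Moments).** *Under Assumption 1, for $j\in S$,*
$$\mathbb E_SU_j=0,\qquad \mathbb E_SD_j=m_j^2,\qquad \|U_j\|_4+\|D_j-m_j^2\|_4\le C(1+|m_j|),\qquad \|U_j\|_2\ge|m_j|.$$

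### 3.3 Properties of the RIVW estimator

**Theorem 1 (Asymptotic normality).** *Let Assumptions 1 and 3 hold, and let $\kappa_\lambda\sqrt{p_\lambda}\overset{\mathrm p}{\to}\infty$. Then, conditional on $\mathcal S_\lambda$,*
$$\mathsf V_{\mathtt{RIVW}}^{-1/2}\big(\hat\beta_{\mathtt{RIVW}}-\beta\big)\overset{\mathcal D}{\to}\mathcal N(0,1).$$
*Moreover, whenever $\kappa_\lambda>0$,*
$$\frac{c}{p_\lambda\kappa_\lambda}\le\mathsf V_{\mathtt{RIVW}}\le\frac{C(1+\kappa_\lambda^{-1})}{p_\lambda\kappa_\lambda}.\tag{3}$$

Theorem 1 of [5] imposes Assumptions 1–3, $p_\lambda\overset{\mathrm p}{\to}\infty$ and $\kappa_\lambda/\lambda^2\overset{\mathrm p}{\to}\infty$. It asserts the same normal limit together with $\mathsf V_{\mathtt{RIVW}}\asymp_{\mathrm p}1/(p_\lambda\kappa_\lambda)$. Those hypotheses force $\kappa_\lambda\overset{\mathrm p}{\to}\infty$, so both assertions follow from the theorem above.

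The lower bound in Lemma 2 says nothing about a null SNP, and fourth moments make this harmless. Inserting third moments directly would leave a term $p_\lambda/M^{3/2}$ in Lyapunov's ratio, which need not vanish. Fourth moments leave $p_\lambda/M^2\asymp1/(p_\lambda\kappa_\lambda^2)$, which vanishes by hypothesis.

The same moments justify the standard error, which recovers Theorem 2 of [5].

**Theorem 2 (Consistent variance estimation).** *Under the hypotheses of Theorem 1, $\hat{\mathsf V}_{\mathtt{RIVW}}/\mathsf V_{\mathtt{RIVW}}\overset{\mathrm p}{\to}1$.*

## 4 Extensions

Neither extension is needed for Theorem 1.

### 4.1 Sample overlap and balanced pleiotropy

Modify Assumption 1 so that $(\hat\Gamma_j-\alpha_j,\hat\gamma_j)$ is bivariate normal, with the stated means and variances and a fixed known correlation $\varrho\in(-1,1)$. These pairs remain independent across $j$. The pleiotropic effects $\alpha_j$ are independent of each other, of these pairs and of the $Z_j$. They satisfy $\mathbb E\alpha_j=0$ and $\mathbb E\alpha_j^4=O(\nu^4)$ uniformly in $j$. With $c_j=\varrho\,\sigma_{Y_j}/\sigma_{X_j}$, the bivariate estimator of [4] replaces $N_j$ by
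$$N_j=(\hat\Gamma_j-c_j\hat\gamma_j)\hat\gamma_{j,\mathtt{RB}}/\sigma_{Y_j}^2+c_jD_j.$$

**Corollary 1.** *Theorems 1 and 2 hold in this model, with constants also depending on $\varrho$ and on the bound for $\mathbb E\alpha_j^4/\nu^4$.*

Thus the variance lower bound is unnecessary for the bivariate estimator too. Our moment condition on $\alpha_j$ is stronger than the third moment condition in [4, 5].

### 4.2 Dominant instruments

Under the original strength condition, Lyapunov's theorem can be replaced by a comparison with an exactly normal sum.

**Theorem 3 (Normality with dominant instruments).** *Let Assumption 1 hold, and let $\kappa_\lambda/(1+\lambda)^2\overset{\mathrm p}{\to}\infty$. Then the conclusions of Theorem 1 hold, and*
$$\mathsf V_{\mathtt{RIVW}}=(1+o_{\mathrm p}(1))\,\frac{\sum_{j\in\mathcal S_\lambda}\gamma_j^2(\sigma_{Y_j}^2+\beta^2\sigma_{X_j}^2)/\sigma_{Y_j}^4}{\big(\sum_{j\in\mathcal S_\lambda}\gamma_j^2/\sigma_{Y_j}^2\big)^2}.$$

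This also contains Theorem 1 of [5], and it allows even one selected instrument. Theorem 2 does not extend that far, since $\hat{\mathsf V}_{\mathtt{RIVW}}=0$ when $p_\lambda=1$.

## 5 Closing remarks

The RIVW estimating function is a projection of a Gaussian polynomial, and projection preserves means and contracts norms. Beyond this, the proof of Theorem 1 needs only one covariance calculation. The shape of the selection region enters only when the formulas of Step 2 are identified as conditional moments. The argument therefore applies to other regions for $\hat\gamma_j/\sigma_{X_j}+Z_j$, provided the corrections are defined by the corresponding conditional moments.

## Supplementary Material

Besides the inequalities of Jensen, Cauchy–Schwarz and Chebyshev and Slutsky's lemma, we use Lyapunov's theorem [1, Theorem 27.3] in the following form. If each row of a triangular array consists of independent centered variables whose variances sum to $B^2$ and whose fourth moments sum to $o(B^4)$, then the row sum divided by $B$ converges in law to $\mathcal N(0,1)$.

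### S.1 Proof of Lemma 1

The event $\{\mathcal S_\lambda=S\}$ places one condition on each of the independent triples $(\hat\Gamma_j,\hat\gamma_j,Z_j)$. The triples therefore remain independent under $\mathbb P_S$. Fix $j\in S$ and drop the index.

Before conditioning, $e$, $\xi$ and $\hat\gamma/\sigma_X+Z$ are jointly normal. They are uncorrelated, because $e$ is independent of $(\hat\gamma,Z)$ and
$$\operatorname{Cov}\big(\hat\gamma-\sigma_XZ/\eta^2,\ \hat\gamma/\sigma_X+Z\big)=\sigma_X-\sigma_X=0.$$
Selection depends only on the third variable, so it leaves the law of $(e,\xi)$ unchanged.

Under $\mathbb P_S$ and given $\mathcal F$, the variable $Z/\eta$ is standard normal conditioned to lie outside $[A_-,A_+]$. The functions $z\phi(z)$ and $(z^2-1)\phi(z)$ have antiderivatives $-\phi(z)$ and $-z\phi(z)$. So $Z/\eta$ has conditional mean $a$ and conditional second moment $1+b$. Hence $\hat\gamma_{\mathtt{ini}}$ has conditional mean $\hat\gamma_{\mathtt{RB}}$ and conditional variance
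$$\sigma_X^2\eta^{-2}(1+b-a^2)=\sigma_Y^2v-\hat\sigma^2_{X,\mathtt{RB}}.$$
Since $\hat\gamma_{\mathtt{ini}}/\sigma_Y=m+\xi$, this says
$$\hat\gamma_{\mathtt{RB}}/\sigma_Y=\mathbb E_S[m+\xi\mid\mathcal F],\qquad D=\mathbb E_S[(m+\xi)^2-v\mid\mathcal F].$$
Finally, $\hat\Gamma/\sigma_Y=\beta m+e$ is $\mathcal F$-measurable, so $N=\mathbb E_S[(\beta m+e)(m+\xi)\mid\mathcal F]$. Expanding $N-\beta D$ and $D-m^2$ gives (2). ∎

### S.2 Proof of Lemma 2

The polynomials in (2) have mean zero. They have $L^4$ norm at most $C(1+|m_j|)$, since $e_j$ and $\xi_j$ are centered normal with bounded variance. Conditional expectation preserves means and, by Jensen's inequality, does not increase $L^4$ norms. This proves the first three claims.

Since $e_j$ is $\mathcal F$-measurable and independent of $\xi_j$, (2) gives $\mathbb E_S[e_jU_j]=m_j$. By Cauchy–Schwarz, $\|U_j\|_2\ge|m_j|$. ∎

### S.3 Proof of Theorem 1

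Independence and Lemma 2 give $M\le B^2\le C(M+p_\lambda)$, which proves (3). Put
$$\Delta=\frac{\sum(1+m_j^4)}{M^2}\le\frac{p_\lambda}{M^2}+\frac{\max m_j^2}{M}.$$
The hypotheses give $\Delta(\mathcal S_\lambda)\overset{\mathrm p}{\to}0$. By Section 3.1, we may work along nonrandom sets with $\Delta\to0$. Lemma 2 and $B^2\ge M$ yield
$$\frac{\sum\mathbb E_SU_j^4}{B^4}\le C\Delta,\qquad \mathbb E_S\Big(\frac{\sum D_j}{M}-1\Big)^2\le\frac{C\sum(1+m_j^2)}{M^2}\le C\Delta.\tag{4}$$
By Lyapunov's theorem, the numerator of (1) converges in law to $\mathcal N(0,1)$. By Chebyshev's inequality, its denominator converges in probability to 1. Slutsky's lemma and the continuity of $\Phi$ give $d(S)\to0$. ∎

### S.4 Proof of Theorem 2

Work along the same sets. The variable $\sum U_j^2/B^2$ has mean 1 and, by (4), variance at most $C\Delta$. Also
$$\frac{(\hat\beta_{\mathtt{RIVW}}-\beta)^2\sum D_j^2}{B^2}=\frac{(\hat\beta_{\mathtt{RIVW}}-\beta)^2}{\mathsf V_{\mathtt{RIVW}}}\cdot\frac{\sum D_j^2}{M^2}\overset{\mathrm p}{\to}0.$$
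Indeed, the first factor is tight by Theorem 1, and the second has mean at most $C\Delta$ by Lemma 2.

Now $N_j-\hat\beta_{\mathtt{RIVW}}D_j=U_j-(\hat\beta_{\mathtt{RIVW}}-\beta)D_j$. The Euclidean triangle inequality therefore gives $\sum(N_j-\hat\beta_{\mathtt{RIVW}}D_j)^2/B^2\overset{\mathrm p}{\to}1$. Divide by $(\sum D_j/M)^2\overset{\mathrm p}{\to}1$. ∎

### S.5 Proof of Corollary 1

Redefine $e_j$ by
$$(\hat\Gamma_j-c_j\hat\gamma_j)/\sigma_{Y_j}=(\beta-c_j)m_j+e_j.$$
By the choice of $c_j$, this variable is independent of $(\hat\gamma_j,Z_j)$. It is $\mathcal F$-measurable and centered, with variance at least $1-\varrho^2$ and bounded fourth moment.

The computation in S.1 gives (2) with the bounded number $\beta-c_j$ in place of $\beta$. The argument in S.2 then applies, except that $\mathbb E_S[e_jU_j]=m_j\mathbb E e_j^2$. Hence $\|U_j\|_2^2\ge(1-\varrho^2)m_j^2$. Sections S.3 and S.4 change only in their constants. ∎

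### S.6 Proof of Theorem 3

Fix $j\in S$ and drop the index. Write $r=\sigma_X/\sigma_Y$, $\mu=\gamma/\sigma_X$ and $x=\hat\gamma/\sigma_X$. Regard $a$ and $\omega$ as functions of $x$, and put
$$h(x)=x-\mu-a(x)/\eta=\mathbb E_S[\xi\mid\mathcal F]/r.$$
By Lemma 1 and Jensen's inequality,
$$\mathbb E_Sh(x)=0,\qquad \mathbb E_Sh(x)^2\le1+\eta^{-2},\qquad \|U-m(e-\beta rh(x))\|_2\le C.\tag{5}$$

We compare $h(x)$ with a normal variable by the standard rejection coupling. Draw independently $e,G\sim\mathcal N(0,1)$, $Z'\sim\mathcal N(0,\eta^2)$, and $x^*$ from the post-selection law of $x$. Let $R=\{|\mu+G+Z'|\le\lambda\}$. Set $x=x^*$ on $R$, and $x=\mu+G$ on $R^c$. Then $(e,x)$ has its $\mathbb P_S$-law.

On $R^c$ we have $h(x)-G=-a/\eta$, where $a$ and $\omega$ are evaluated at $\mu+G$. Given $G$, the indicator $\mathbf 1_{R^c}$ has mean $\omega$, and its covariance with $Z'/\eta$ is $\omega a$. Cauchy–Schwarz gives $\omega^2a^2\le\omega(1-\omega)$, so
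$$\mathbb E[a^2\mathbf 1_{R^c}]=\mathbb E[\omega a^2]\le\mathbb P(R).$$
On $R$ we have $h(x)=h(x^*)$, and $h(x^*)$ is centered and independent of $(G,Z')$. Adding the two contributions and using (5),
$$\mathbb E(h(x)-G)^2\le\mathbb E\big[(1+2\eta^{-2}+G^2)\mathbf 1_R\big].$$
On $R$ we also have $|\mu|\le\lambda+|G+Z'|$. Thus $\mu^2\,\mathbb E(h(x)-G)^2\le C(1+\lambda)^2$. Since $m=r\mu$, (5) yields
$$\|U-m(e-\beta rG)\|_2\le C(1+\lambda).$$

Carry out this construction independently for all $j\in S$. The sum $L=\sum m_j(e_j-\beta r_jG_j)$ is exactly normal, with variance
$$B_0^2=\sum m_j^2(1+\beta^2r_j^2)\ge M.$$
The approximation errors are independent and centered, so
$$\frac{\|\sum U_j-L\|_2^2}{B_0^2}\le\frac{Cp_\lambda(1+\lambda)^2}{M}\le\frac{C(1+\lambda)^2}{\kappa_\lambda}.$$

Work along nonempty sets for which the right side vanishes. Then $B/B_0\to1$, which is the stated variance formula, and $\sum U_j/B$ converges in law to $\mathcal N(0,1)$. By Lemma 2, the denominator of (1) has mean 1 and variance at most $C(p_\lambda+M)/M^2$. This tends to zero because $\kappa_\lambda\to\infty$. Slutsky's lemma gives the normal limit, and (3) was proved under Assumption 1 alone. ∎
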